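# Minimax rates for calibrating confidence bands in the presence of bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform confidence band around a kernel density estimator is calibrated by the distribution of the studentized sup-norm error. This distribution depends on the bias, which is usually either made negligible by undersmoothing or replaced by an upper bound. We ask how accurately the distribution can be estimated with the bias left in. For univariate Hölder classes of smoothness $t<2$, we determine the minimax rate in Kolmogorov distance up to a factor $(\log n)^{o(1)}$. The result covers small constant multiples of the rate-optimal bandwidth and all logarithmically smaller bandwidths. In the first case the rate is a power of $\log n$ whose exponent changes form at $t=2/5$, $1/2$, $1$ and $4/3$. At $t=2$ the rate jumps to a power of $n$. Hence polynomial undersmoothing is necessary for polynomially accurate critical values if and only if $t<2$.

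## 1. Introduction

Suppose that $X_1,\dots,X_n$ is an i.i.d. sample from a density $f$ on $\mathbb R$ of Hölder smoothness $t$, and that a confidence band for $f$ on $[0,1]$ is required. For a kernel $K$ and a bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$. Let $\hat f_n(x)$ and $\hat\sigma_n^2(x)$ be the sample mean and variance of the $K_h(x-X_i)$, and define
$$
T_n=\sup_{x\in[0,1]}\frac{\sqrt n\,|\hat f_n(x)-f(x)|}{\hat\sigma_n(x)},\qquad F_{n,f}(y)=\mathrm P_f(T_n\le y).
$$
The band $\hat f_n\pm y\hat\sigma_n/\sqrt n$ covers $f$ exactly when $T_n\le y$, so the ideal critical values are the quantiles of $F_{n,f}$. Write
$$
h=(\kappa\log n/n)^{1/(2t+1)},\qquad \kappa=\kappa_n. \tag{1}
$$
A constant $\kappa$ gives a band of minimax width. The studentized bias can be of order $\sqrt{\kappa\log n}$, whereas the centered supremum fluctuates on the scale $1/\sqrt{\log n}$.

Chernozhukov, Chetverikov and Kato [10, Corollary 3.1] show that their bootstrap band is asymptotically exact if $\kappa=o(\log^{-2}n)$, and exact at a polynomial rate if $\kappa$ is polynomially small. For constant $\kappa$ they add a bound on the bias, and the band becomes conservative. We ask how much of this trade-off belongs to the problem and how much to the method. That is, for a Hölder class $\mathcal F$ we study
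$$
\mathcal R_n=\inf_{\hat F}\sup_{f\in\mathcal F}\mathrm E_f\|\hat F-F_{n,f}\|_\infty ,
$$
where the infimum is over all estimators, and so includes every bootstrap.

For constant $\kappa$, the bias at a given point cannot be estimated to the required precision. However, $F_{n,f}$ aggregates about $1/h$ nearly independent locations, and this can be exploited. For every sufficiently small constant $\kappa$ we find the following rates, the logarithmic ones up to a factor $(\log n)^{o(1)}$.

| Smoothness | $\mathcal R_n$ |
|---|---|
| $0<t\le 2/5$ | bounded away from zero |
| $2/5<t\le 1/2$ | $(\log n)^{-(5t-2)/(2-t)}$ |
| $1/2<t\le 1$ | $(\log n)^{-t/(2-t)}$ |
| $1<t\le 4/3$ | $(\log n)^{-1/(2-t)}$ |
| $4/3<t<2$ | $(\log n)^{-(3t-1)/2}$ |
| $t\ge2$ | at most $Cn^{-c}$ |

Theorem 4.1 also gives the dependence on $\kappa$, and thus the accuracy that a given amount of undersmoothing can buy.

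The table has an informal explanation. The data allow us to estimate averages of polynomials of degree about $\log n$ in the local bias. What limits polynomial approximation is the presence of near ties between neighboring peaks of a rough bias. The random height, slope and curvature of a Gaussian peak smooth out such ties, and they account for the three regimes in $(1/2,2)$. For $t<1/2$, the number of competing peaks becomes the main difficulty. For $t\ge2$, the peak stays concave and ties disappear.

### 1.1. Related references

Undersmoothed exact bands are constructed in [5, 10, 13], and bands that include a bias bound in [1, 5, 10]. Explicit bias correction [8, 9] uses additional smoothness to make the bias of the corrected estimator negligible. The methods of [2, 14] use aggregate information about the bias, but aim at coverage at most points or on average. Estimating the loss with its bias included is classical for $L_2$ confidence balls [4]. We know of no published minimax analysis of $F_{n,f}$.

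We borrow several ideas. Upcrossing formulas were applied to bands in [15]. The pairing of polynomial approximation with moment-matching priors comes from [16]; see also [7]. The regime $t<1/2$ reflects the fact that the OR of $M$ bits has approximate degree of order $\sqrt M$ [17], and we use the dual construction of [6, 20]. Lemma B.1(a) is a polynomial counterpart of quantum maximum finding [12, 18]. Bounds of the type in Lemma B.2(a) are known; see [19] for general Gaussian processes.

### 1.2. Organization of the paper

Section 2 approximates the law of a shifted Gaussian supremum by analytic functionals of the shift. Section 3 shows how to estimate such functionals. Section 4 states the minimax results. The proofs are in the Appendix.

### 1.3. Notation

We write $\|g\|_J=\sup_J|g|$. Let $j$ be the largest integer smaller than $\tau$. Then $\|g\|_{\mathcal H^\tau}$ is the maximum of $\|g\|_\infty,\dots,\|g^{(j)}\|_\infty$ and the $(\tau-j)$-Hölder constant of $g^{(j)}$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters, but not on $n$ or $f$. All statements are for large $n$. Throughout,
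$$
N=1/h,\qquad a=\sqrt{2\log N},\qquad S=[0,N],\qquad S^+=[-5,N+5],\qquad \iota=1\{t>1\}.
$$

## 2. Analytic approximation for shifted Gaussian suprema

**Condition K (Kernel).** $K$ is infinitely differentiable and supported in $[-1/2,1/2]$. Moreover $\int K=1$, and $\int x^jK(x)\,dx=0$ for integers $1\le j<t$.

Let $G(s)=\|K\|_2^{-1}\int K(s-v)\,dW(v)$, where $dW$ is white noise, and put $F_b(y)=\mathrm P(\|G+b\|_S\le y)$. For $t<2$ define
$$
\varepsilon_t(\kappa,\lambda)=
\begin{cases}
1\wedge\lambda(\kappa\lambda^{-4t})^{1/(2-t)},&0<t\le1/2,\\
\lambda(\kappa\lambda^{-2})^{1/(2-t)},&1/2<t\le1,\\
(\kappa/\lambda)^{1/(2-t)},&1<t\le4/3,\\
(\kappa/\lambda)^{3/2}\big(\lambda^{-1}\wedge\kappa^{1/(2-t)}\big)^{(3t-4)/2},&4/3<t<2.
\end{cases}
$$

**Theorem 2.1 (Analytic approximation).** *Assume Condition K. There are $u_0,C_0>0$, depending only on $K$ and $t$, such that the following holds for all fixed $u\in(0,u_0]$ and $\delta,A>0$, and all large $N$. Let $a^{-A}\le\mu\le u$ and $|y-a|\le2ua$. For the integers $0\le j\le N$ there are entire functionals $\psi_{j,y}$ on the complex space $C^\iota[j-3,j+3]$, real on real functions, such that*
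$$
|\psi_{j,y}(\beta)|\le N^{-1+C_0u}\quad\text{whenever }\|\beta\|_{C^\iota}\le2ua, \tag{2}
$$
*and such that every real $b$ with $\|b\|_{\mathcal H^{t\wedge2}(S^+)}\le\mu a$ satisfies*
$$
\Big|F_b(y)-\exp\Big\{-\Big(\sum_j\psi_{j,y}(b)\Big)_+\Big\}\Big|\le
\begin{cases}a^\delta\varepsilon_t(\mu^2,a^2),&t<2,\\ N^{-c},&t\ge2.\end{cases} \tag{3}
$$

## 3. Generic estimation of analytic functionals of the bias

**Condition F (Densities).** $\mathcal F$ consists of all densities with $\|f\|_{\mathcal H^t}\le L$ and $f\ge\underline f>0$ on $[0,1]$. It contains a density $f_0$ with $\|f_0\|_{\mathcal H^t}\le L/2$ that equals a constant $p_0>\underline f$ on a neighborhood of $[0,1]$.

The density $f_0$ is used only for lower bounds. We always assume that $\kappa$ is bounded and $\kappa\ge n^{-t}$. Then $a^2\asymp\log n$ and $nh\ge n^c$. For a finite complex measure $\nu$ and $i\ge1$, let
$$
B_i[\nu](s)=\sqrt{nh}\,\|K\|_2^{-1}\big((K_{2^{1-i}h}-K_{2^{-i}h})*\nu\big)(hs).
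$$
The rescaled studentized bias is $b_f(s)=f(hs)^{-1/2}\sum_{i\ge1}B_i[f](s)$. By Taylor's formula and Condition K,
$$
\|B_i[f]^{(j)}\|_\infty\le C\sqrt\kappa\,a\,2^{-i(t-j)}\quad(j\le2),\qquad
\|b_f\|_{\mathcal H^{t\wedge2}(S^+)}\le C\sqrt\kappa\,a. \tag{4}
$$
For $t\le2$, the second bound also uses that the Hölder constant of $K_h*f-f$ is at most $(1+\|K\|_1)L$.

**Lemma 3.1 (Gaussian approximation).** *Under Conditions K and F, uniformly in $f\in\mathcal F$, $y\in\mathbb R$ and $z\ge0$,*
$$
\|F_{n,f}-F_{b_f}\|_\infty\le Cn^{-c},\qquad F_{b_f}(y+z)-F_{b_f}(y)\le Caz+Cn^{-c}.
$$

The fine levels of the bias are too noisy to be plugged into $\psi_{j,y}$. We damp level $i$ by $z^i$ and extrapolate from $z=0$ to $z=1$. For an entire function $\varphi(z)$, let $[\varphi]_D$ be the sum of its Taylor coefficients at zero of orders $0,\dots,D$.

**Algorithm 1 (Extrapolation across resolution levels).** Let $D=\lceil\sqrt u\log N\rceil$. Let $\mathcal Y$ be an equally spaced grid of $[a-2ua,a+2ua]$, with mesh of order $N^{-u}$, that includes the endpoints.

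1. Compute the kernel estimator $\tilde f$ from the first half of the sample, and set $w_j=(\tilde f(jh)\vee\underline f)^{-1/2}$.
2. For $y\in\mathcal Y$, form the following polynomial of degree at most $D$ in $\nu$:
$$
\Theta_y(\nu)=\sum_j\Big[\psi_{j,y}\Big(w_j\sum_{i=1}^Dz^iB_i[\nu]\Big)\Big]_D .
$$
3. Let $\hat\Lambda(y)$ be the U-statistic of the second half of the sample that is conditionally unbiased for $\Theta_y(f)$.
4. Set $\hat F(y)=0$ for $y<\min\mathcal Y$ and $\hat F(y)=1$ for $y\ge\max\mathcal Y$. Otherwise set $\hat F(y)=\max\{e^{-\hat\Lambda(y')_+}:y'\in\mathcal Y,\ y'\le y\}$.

**Theorem 3.1 (Estimation at a polynomial rate).** *Assume Conditions K and F, and let the $\psi_{j,y}$ be any entire functionals, real on real functions, that satisfy (2). For every sufficiently small $u$ there is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then uniformly in $f\in\mathcal F$, with probability at least $1-Cn^{-c}$,*
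$$
\max_{y\in\mathcal Y}\Big|\hat\Lambda(y)-\sum_j\psi_{j,y}(b_f)\Big|\le Cn^{-c}.
$$
*The choice of $u$ and $\kappa_0$ depends only on $C_0,K,t,L,\underline f$.*

## 4. Minimax rates in Hölder classes

**Theorem 4.1 (Minimax rates).** *Assume Conditions K and F. There is $\kappa_0>0$ such that, for every $A>0$ and every sequence $(\log n)^{-A}\le\kappa\le\kappa_0$,*
$$
\mathcal R_n=\varepsilon_t(\kappa,\log n)\,(\log n)^{o(1)}\quad\text{if }t<2,\qquad\qquad
\mathcal R_n\le Cn^{-c}\quad\text{if }t\ge2 .
$$

**Theorem 4.2 (Necessary undersmoothing).** *Assume Conditions K and F.*

*(i) If $t<2$ and $\kappa\ge n^{-t}$ is bounded, then*
$$
\mathcal R_n\ge c\big\{1\wedge(\log n)(\kappa\log^{-4t}n)^{1/(2-t)}\big\}-Cn^{-c}.
$$

*(ii) For every $t>0$ and every sufficiently large constant $\kappa$, $\liminf_n\mathcal R_n>0$.*

Thus, for $t<2$, no estimator is polynomially accurate when $\kappa=n^{-o(1)}$. For $t\le2/5$, consistency requires $\kappa=o((\log n)^{5t-2})$, and any smaller power of $\log n$ suffices. The corresponding inflation of the width is $(\log n)^{(2-5t)/(4t+2)+o(1)}$, against at least $(\log n)^{2/(4t+2)}$ under the condition in [10].

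**Corollary 4.1 (Exact bands).** *In the setting of Theorem 4.1, fix $\delta>0$. Let $e_n=\varepsilon_t(\kappa,\log n)(\log n)^\delta$ if $t<2$, and $e_n=n^{-c}$ if $t\ge2$. Let $\hat c(\alpha)$ be the $(1-\alpha)$-quantile of the output of Algorithm 1. Then*
$$
\sup_{f\in\mathcal F}\sup_{0<\alpha<1}\big|\mathrm P_f\{T_n\le\hat c(\alpha)\}-(1-\alpha)\big|\le Ce_n .
$$
*For constant $\kappa$, the band has width at most $C(\log n/n)^{t/(2t+1)}$ with probability at least $1-Cn^{-c}$.*

**Comment 4.1 (Critical values).** For any estimated critical values $\tilde c(\alpha)$, the quantity $\sup_f\mathrm E_f\sup_\alpha|F_{n,f}(\tilde c(\alpha))-(1-\alpha)|$ is at least $\mathcal R_n$. To see this, take $\hat F(y)=\mathrm{Leb}\{\alpha:\tilde c(\alpha)\le y\}$. The lower bounds therefore concern the accuracy of critical values. They do not concern unconditional coverage alone, which can be adjusted by randomization.

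**Comment 4.2 (Scope).** We do not identify the factor $(\log n)^{o(1)}$, the best exponent $c$ for $t\ge2$, or the largest admissible $\kappa_0$. The estimator uses $t$, $L$ and $\underline f$, and is intended to establish attainability.

## Appendix A: Some technical tools

We use the following known results.

**(F1)** [11, Proposition 2.1]. Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^p$ whose coordinates are bounded by $B\ge1$ and have variances in $[c,C]$. On rectangles, the law of $n^{-1/2}\sum V_i$ is within $C'(B^2\log^7(pn)/n)^{1/6}$ of the centered Gaussian law with the same covariance.

**(F2)** Nazarov's inequality [11, Lemma A.1]. The maximum of $p\ge3$ jointly Gaussian variables with unit variances and arbitrary means lies in a given interval of length $z$ with probability at most $Cz\sqrt{\log p}$.

**(F3)** Rice's formula with weights [3, Theorems 6.2 and 6.4]. Let $Y$ be a $C^1$ Gaussian process on an interval $J$ with positive variances. Almost surely it has no tangency at a given level $y$. For nonnegative weights $\Psi_s$ depending on $s$ and on the path,
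$$
\mathrm E\sum_{s\in J:\,Y(s)=y}\Psi_s=\int_J\mathrm E\big[|Y'(s)|\Psi_s\mid Y(s)=y\big]\,p_{Y(s)}(y)\,ds .
$$
The formula extends from bounded continuous weights to Borel weights because both sides are measures.

The covariance function $\rho$ of $G$ is smooth, even and zero outside $(-1,1)$. It satisfies $\Gamma:=-\rho''(0)>0$ and $1-|\rho(v)|\ge c(v^2\wedge1)$. Gaussian regression gives a decomposition into three independent terms,
$$
G(s+v)=G(s)\rho(v)-G'(s)\rho'(v)/\Gamma+R_s(v),\qquad R_s(0)=R_s'(0)=0. \tag{5}
$$
On intervals $J$ of bounded length, Gaussian concentration gives $\mathrm P(\|G\|_J>C+z)\le e^{-z^2/2}$, and the $C^3$ norms of $G$ and $R_s$ have sub-Gaussian tails.

Given $b$ and $y$, put $Y=G+b$ and $p(J)=\sum_\pm\mathrm P(\max_J\pm Y>y)$. An *$\ell$-chain* is a cover of $S$ by intervals $J_i\subset S$ with increasing endpoints and lengths at most 3, such that $|J_i\cap J_{i+1}|\ge\ell$ and no point lies in more than three of them.

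**Lemma A.1 (Poisson approximation).** *Let $u$ be small, $|y-a|\le2ua$, $\|b\|_{S^+}\le ua$ and $\|b\|_{\mathcal H^{t\wedge1}}\le Ca$. There is $\Lambda\ge0$ with $|F_b(y)-e^{-\Lambda}|\le N^{-c}$ and the following properties.*

*(i) For every $\ell$-chain with $a^{\delta-1}\le\ell\le1$, we have $\sum_ip(J_i)\le C(1+\Lambda)$ and*
$$
\Big|\sum_ip(J_i)-\sum_ip(J_i\cap J_{i+1})-\Lambda\Big|\le\big(N^{-c}+a^Ce^{-ca^2\ell^2}\big)(1+\Lambda).
$$

*(ii) If $\|b\|_{\mathcal H^2}\le ua$, then $\Lambda$ is within $N^{-c}$ of*
$$
\sum_\pm\int_S\phi(y\mp b(s))\int_0^\infty \frac z{\sqrt\Gamma}\,\phi\Big(\frac{z\mp b'(s)}{\sqrt\Gamma}\Big)dz\,ds. \tag{6}
$$

*Proof.* Call $s\in S$ an exceedance if $|Y(s)|>y$, and call a set *hit* if it contains one. Each unit interval $[j,j+1]$ is hit with probability at most $q=N^{-1+8u}$. Split $S$ into equal blocks of length of order $\sqrt N$. Let $H$ be the number of hit blocks and $\Lambda=\mathrm EH$.

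Let $Z_1$ count the hit unit intervals within distance 4 of a block endpoint. Let $Z_2$ count the pairs of hit unit intervals that meet a common block and are at distance at least 1. Such intervals are hit independently, so
$$
\mathrm E(Z_1+Z_2)\le C(N^{1/2}q+N^{3/2}q^2)\le N^{-1/4}.
$$
After trimming a unit length from both ends, the blocks are hit independently, with probabilities whose squares sum to at most $CN^{3/2}q^2$. This proves the first claim. Also, the expected number of hit unit intervals is at most $C(1+\Lambda)$.

(i) Call two exceedances *split* if they have opposite signs or are more than $\ell$ apart. Let $Z_3$ count the pairs of equal or adjacent unit intervals that contain a split pair. Except with probability $Ne^{-ca^4}$, $Y$ varies by at most $1/a$ on each cell of a net of mesh $a^{-C}$.

Consider net points $s,s'$ with signs $\epsilon,\epsilon'$, where either the signs differ or $|s-s'|\ge\ell/2$. The variance of $\epsilon G(s)+\epsilon'G(s')$ is at most $4(1-c\ell^2)$. The Gaussian tail bound for this sum gives
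$$
\mathrm P\big(\epsilon Y(s)\wedge\epsilon'Y(s')>y-1/a\big)\le Cae^{-ca^2\ell^2}\big\{\mathrm P(|Y(s)|>y)+\mathrm P(|Y(s')|>y)\big\}.
$$
Hence $\mathrm EZ_3\le a^Ce^{-ca^2\ell^2}(1+\Lambda)+N^{-1}$.

A nonempty subset of $S$ of diameter at most $\ell$ meets at most six of the $J_i$, and exactly one fewer of the overlaps. So a hit block that contributes nothing to $Z=Z_1+Z_2+Z_3$ contributes exactly one to the number of hit intervals minus the number of hit overlaps, each counted by sign. The other blocks contribute at most $CaZ$ to either count. Taking expectations proves (i).

(ii) By (F3), (6) is the expected number of upcrossings of $y$ by $Y$ and by $-Y$. Call an upcrossing at $s$ *good* if $|G'(s)|+\|R_s\|_{C^2[-3,3]}\le\eta a$, where $\eta$ is a small constant. By (F3) and (5), the expected number of the others is at most
$$
CNa\exp\{-(1-3u)^2a^2/2-c\eta^2a^2\}\le N^{-c},
$$
provided $u$ is small relative to $\eta^2$.

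At a good upcrossing, $\pm Y(s+\cdot)/a$ is within $C\eta$ of $\rho$ in $\mathcal H^2[-3,3]$. Thus $\pm Y$ is strictly concave on a fixed neighborhood of $s$, and $|Y|<y$ on the rest of $[s-3,s+3]$. There is therefore no other upcrossing within distance 3. A hit block whose left endpoint is not an exceedance contains an upcrossing. So the number of good upcrossings differs from $H$ by at most $C(Z_1+Z_2)$ plus the number of the others. ∎

## Appendix B: Proofs for Section 2

Fix a small $\delta>0$. A quantity is *negligible* if it is $O(a^{-p})$ for every $p$. The constant implied in $a^{O(\delta)}$ does not depend on $\delta$.

### B.1. Bandlimited search

We consider randomized rules that use finitely many differences of values of a real function $g$. A rule has *cost* at most $\mathsf c(\cdot)$, a seminorm, if the probability $\pi(g)$ of each event has its Fourier transform supported on frequencies $\omega$ with $|\langle\omega,k\rangle|\le\mathsf c(k)$ for all $k$. Costs add under products, and a common bound on the cost is preserved by sums and integrals. Bernstein's inequality for bandlimited functions gives
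$$
|\partial_{k_1}\cdots\partial_{k_j}\pi|\le\mathsf c(k_1)\cdots\mathsf c(k_j). \tag{7}
$$

Let $\zeta$ have a Schwartz density whose Fourier transform is supported in $[-1,1]$. Observing $g(x)-g(x')+\sigma\zeta$ costs $|k(x)-k(x')|/\sigma$. Each observation below uses a fresh copy of $\zeta$.

Put $\tau=t\wedge1$ and $\gamma=2t\wedge1$. Let $[k]_{\tau,Q}$ be the $\tau$-Hölder constant of $k$ on $Q$.

**Lemma B.1.** *Let $Q$ be an interval of length $r$, let $\eta\ge a^{-C}$ and let $2\le M\le a^2$. There is an equally spaced grid of $Q$, including the endpoints, with mesh at most $rM^{-1/\tau}$ and at most $a^C$ points, for which the following rules exist.*

*(a) A rule that selects a grid point at which $g$ is within $\eta$ of its maximum on the grid.*

*(b) If $\tau=1$, a rule that reports $g-g(\min Q)$ on the whole grid with error at most $\eta$.*

*Each rule fails with negligible probability, uniformly in $g$. Its cost is at most $a^{O(\delta)}M^{1/\gamma-1}r^\tau[k]_{\tau,Q}/\eta$, and also at most $a^C\|k\|_Q$.*

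*Proof.* Let $\sigma=\eta a^{-\delta}$. For (b), use a dyadic grid. For each point introduced at level $j$, observe its difference from its left neighbor at that level. Each level costs at most $r[k]_{1,Q}/\sigma$, and there are $O(\log a)$ levels. Summing the observed differences proves (b), and also (a) for $\tau=1$.

For $\tau<1$, let $d=\lceil a^\delta\rceil$, and let $J$ be minimal with $d^J\ge M^{1/\tau}+1$. Then $J$ is bounded. Arrange $d^J$ grid points in a $d$-ary tree of consecutive groups.

Let $P$ be the increasing polynomial with $P(0)=0$, $P(1)=1$ and $P'(x)$ proportional to $T_m(1+1/(2d)-x)^2$. Here $T_m$ is the Chebyshev polynomial of degree $m=\lceil\sqrt d\log^2a\rceil$. This square is at most 1 on $[1/(2d),1]$ and at least $e^{c\log^2a}$ on $[0,1/(4d)]$. Hence $1-P(1/(2d))$ is negligible. Markov's inequality gives $P'\le a^C$ on $[0,1]$.

To each node $V$, with leftmost point $x_V$, we attach a random pair $(\hat x_V,Z_V)$. At a leaf the pair is $(x_V,0)$. At any other node, choose a child $V'$ uniformly and form
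$$
(\hat x,Z)=\big(\hat x_{V'},\ Z_{V'}+g(x_{V'})-g(x_V)+\sigma\zeta\big).
$$
Let $U$ be the survival function of $Z$. Reweight the law of this pair by $P'(U(Z))$. The result is a probability law in which $Z$ has survival function $P\circ U$.

Let $\eta'=\eta/(2J)$. We claim that at height $i$, except with negligible probability,
$$
|Z_V-g(\hat x_V)+g(x_V)|\le i\eta',\qquad Z_V\ge\max_Vg-g(x_V)-i\eta'.
$$
By induction, before reweighting the first inequality fails with negligible probability and the second holds with probability at least $1/(2d)$. The two properties of $P$ then give the claim, and hence (a).

Reweighting multiplies the cost by at most $\deg P$. The total cost is therefore at most $\sum_{j<J}(\deg P)^{j+1}(rd^{-j})^\tau[k]_{\tau,Q}/\sigma$. Since $d^{j(1/2-\tau)}\le CM^{1/\gamma-1}$ for $j<J$, the first cost bound follows. The second follows in the same way. ∎

The *halving search* with tolerance function $\eta(\cdot)$ iterates rule (a). On the current interval $Q$, of length $r$, it selects a point $x$ with tolerance $\eta(r)$. It then passes to a subinterval of length $r/2$ that contains $Q\cap[x-r/4,x+r/4]$. It returns the last selected point once $r\le a^{-A_1}$, where $A_1$ is a large constant.

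### B.2. Near ties

Let $g(x)=g_*(x)+\xi_1x+\xi_2e(x)$ on an interval $I$, where $g_*$ is continuous and $c_e\le e''\le2c_e$ for a constant $c_e>0$. Write $m_U=\max_Ug$, and let $\Delta_\sigma m_U$ be its central second difference in $\xi_1$ with step $\sigma$. If two points of $U$ at distance $r$ have values within $\eta$ of $m_U$, then
$$
\Delta_\sigma m_U\ge\sigma r-2\eta. \tag{8}
$$

**Lemma B.2.** *(a) For fixed $\xi_2$, the set of $\xi_1$ for which two points at distance at least $r$ have values within $\eta$ of $m_I$ has measure at most $8\eta|I|/r^2$.*

*In (b) and (c), $U<U'<U''$ are subintervals of length $l$ separated by gaps of at least $16l$.*

*(b) The set of $(\xi_1,\xi_2)$ for which $m_U,m_{U'},m_{U''}$ are within $\eta$ of each other has area at most $C\eta^2/l^3$.*

*(c) For any such pair $U,U'$,*
$$
\iint1\{|m_U-m_{U'}|\le\sigma l\}\,(\Delta_\sigma m_U+\Delta_\sigma m_{U'})\,d\xi_1d\xi_2\le C\sigma^3 .
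$$

*Proof.* The function $m_I$ is convex in $\xi_1$ with slopes in $I$, so $\int\Delta_\sigma m_I\,d\xi_1\le\sigma^2|I|$. Taking $\sigma=4\eta/r$ in (8) gives (a).

The difference $m_{U'}-m_U$ increases in $\xi_1$ at rate at least $l$. It therefore has a unique zero $\theta(\xi_2)$, and $|\xi_1-\theta(\xi_2)|\le|m_U-m_{U'}|/l$.

Every difference quotient of $-\theta$ lies in the range of the slopes of chords of $e$ joining $U$ to $U'$. Otherwise the function added to $g$ between two ties would be larger everywhere on one interval than anywhere on the other. By the bounds on $e''$, these chord slopes exceed $e'$ on $U$ by at least $6c_el$, and fall below $e'$ on $U'$ by at least $6c_el$.

Consequently the zeros for the pairs $(U,U')$ and $(U',U'')$ have a difference that increases in $\xi_2$ at rate at least $12c_el$. This proves (b).

For (c), let $X(\xi_2)$ be the largest maximizer on $U'$ when $\xi_1=\theta(\xi_2)$. Adding a strictly increasing function moves all maximizers weakly to the right, so $X$ is nondecreasing. Suppose that $|\xi_1-\theta(\xi_2)|\le\sigma$, and put $z=\sigma/(c_el)$. Passing from $(\xi_1+\sigma,\xi_2)$ to $(\theta(\xi_2+z),\xi_2+z)$ adds a function whose derivative on $U'$ is at least $6\sigma-2\sigma>0$. So the maximizers at $\xi_1+\sigma$ are at most $X(\xi_2+z)$. Likewise, those at $\xi_1-\sigma$ are at least $X(\xi_2-z)$. Thus
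$$
\Delta_\sigma m_{U'}\le\sigma\{X(\xi_2+z)-X(\xi_2-z)\}.
$$
The integral of this bound is at most $2\sigma\cdot\sigma\cdot2zl\le C\sigma^3$. The argument for $U$ is symmetric. ∎

### B.3. Proof of Theorem 2.1

For $t\ge2$, let $\psi_{j,y}$ be the part of (6) with $s\in[j,j+1]$. The identity $|\phi(z)|=\phi(\Re z)e^{(\Im z)^2/2}$ gives (2), and Lemma A.1(ii) gives (3).

Let $t<2$. Use an $\ell$-chain of intervals of length $2\ell$, where $a^{\delta-1}\le\ell\le2a^{\delta-1}$. Let $J$ be one of these intervals or overlaps, and let $p=\mathrm P(\max_JY>y)$. We shall approximate $p$, with relative error $a^{O(\delta)}\varepsilon_t(\mu^2,a^2)$, by an entire functional bounded by $N^{-1+Cu+o(1)}$ on the ball in (2).

This suffices. The negative sign is handled by replacing $b$ with $-b$, and we group the intervals by the integer part of their left endpoints. Since $|x-\Lambda|\le\epsilon(1+\Lambda)$ implies $|e^{-x_+}-e^{-\Lambda}|\le C\epsilon$, Lemma A.1(i) then gives (3), after renaming $\delta$. We may assume $\varepsilon_t<1$.

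*Step 1: coordinates.* Let $s=\min J$, $\xi_0=G(s)$ and $\xi_1=G'(s)/\sqrt\Gamma$. The map $x=-\rho'(v)/(\sqrt\Gamma\rho(v))$ is a smooth diffeomorphism near zero. It sends $[0,|J|]$ to an interval $I=[0,r_0]$ with $r_0\asymp\ell$. By (5),
$$
\frac{Y(s+v)-y}{\rho(v)}=\xi_0+g(x),\qquad g(x)=\xi_1x+\beta(x)+g_0(x),
$$
where $\beta(x)=b(s+v)/\rho(v)$ and $g_0(x)=(R_s(v)-y)/\rho(v)$. Thus $p=\mathrm E\bar\Phi(-m)$ with $m=\max_Ig$, and $\|\beta\|_{\mathcal H^t}\le C\mu a$.

The variable $R_s''(0)$ is nondegenerate because $K,K',K''$ are linearly independent. Let $\xi_2$ be its standardization. Regressing $R_s$ on $\xi_2$ puts $g$ in the form of Section B.2, with $g_*,\xi_1,\xi_2$ independent.

Let $\Omega=\{|\xi_1|\vee\|R_s\|_{C^2}\le a^{2\delta}\}$. On $\Omega$ we have $-2a\le g_0''\le-a/2$ and $a/2\le-m\le2a$.

Let $m_1(\xi_1)$ be the value of $m$ when $R_s=0$. It is $C\ell$-Lipschitz, and $|m-m_1|\le C\ell^2\|R_s\|_{C^2}$. Hence $\bar\Phi(-m)\asymp\bar\Phi(-m_1)$ on $\Omega$. The logarithm of $\phi(\xi_1)\bar\Phi(-m_1(\xi_1))$ is $Ca^{2\delta}$-Lipschitz for $|\xi_1|\le a^{2\delta}$. Comparing this function with its integral shows that it is at most $Ca^{2\delta}p$ there.

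Log-concavity of $\bar\Phi$ gives $\bar\Phi(-m)\le\bar\Phi(-m_1(0))\exp(Ca^\delta|\xi_1|+C\|R_s\|_{C^2})$. So $\Omega^c$ contributes a negligible fraction of $p$.

Consider a rule that returns a set $O\subset I$, and define its loss by $\mathsf L=m-\max_Og$. We conclude that
$$
0\le1-\frac{\mathrm E\bar\Phi(-\max_Og)}p\le a^{1+O(\delta)}\,\mathrm E\int1_\Omega\mathsf L\,d\xi_1+\text{negligible}. \tag{9}
$$

Take $M=a^{2\gamma(1-C_1\delta)}$, with $C_1$ a large constant independent of $\delta$, and let
$$
\eta(r)=a(\mu r^t+r^2)/M .
$$
On $\Omega$, $g$ is within $C\eta(r)$ of its linear interpolant on the grid of Lemma B.1. Also, if two points at distance $r'$ have values within $\eta$ of $m$, then evaluating $g$ at their midpoint gives $ar'^2/16\le\eta+C\mu ar'^t$. Two points at distance at least $r/4$ can therefore both have values within $C\eta(r)$ of $m$ only if
$$
r\le C(\ell\wedge\mu^{1/(2-t)}),\quad\text{in which case }\eta(r)\le C\mu ar^t/M. \tag{10}
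$$
In Steps 2 and 3 we work on $\Omega$. We disregard failures of the rules, which are negligible. We also disregard the loss at the final scale $a^{-A_1}$, which is smaller than the target when $A_1$ is large.

*Step 2: the rule for $t\le1$.* Run the halving search on $I$ with tolerance $\eta(\cdot)$. Suppose that a fixed maximizer is first discarded from an interval of length $r$. Then two points at distance at least $r/4$ have values within $C\eta(r)$ of $m$. The later tolerances decrease geometrically, so $\mathsf L\le C\eta(r)$.

By Lemma B.2(a), the right side of (9) is at most
$$
a^{O(\delta)}\max_r\min\{a\eta(r),\ \eta(r)^2/r^2\}, \tag{11}
$$
where $r$ satisfies (10). Insert the bound on $\eta(r)$ from (10). The first term then increases in $r$ and the second does not increase. At their crossing both are of order $a^2(\mu/M)^{2/(2-t)}$, which is the required bound.

*Step 3: the rule for $1<t<2$.* Start with $Q=I$. On the current interval $Q$, of length $r$, use Lemma B.1(b) and linear interpolation. This gives a function $\tilde g$ that is within $C_2\eta(r)$ of $g$, up to an additive constant. Let
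$$
\mathcal Z=\{x\in Q:\tilde g(x)\ge\max\tilde g-2C_2\eta(r)\}.
$$
This set contains the maximizers of $g$, and $g\ge m-4C_2\eta(r)$ on it. There are two cases.

- If $\operatorname{diam}\mathcal Z\le r/4$, pass to a subinterval of length $r/2$ that contains $\mathcal Z$ and has endpoints in $(r/8)\mathbb Z$. Once $r\le a^{-A_1}$, return the two endpoints of the current interval.
- Otherwise, *branch*. Let $x_\pm$ be the extreme points of $\mathcal Z$ and let $l=r/128$. Choose intervals $Q^\pm\subset Q$ of length $l$, with endpoints in $(l/4)\mathbb Z$, that contain all points of $Q$ within $l/4$ of $x_\pm$. On each, run the halving search with tolerance $r'\mapsto\sigma r'$, where $\sigma=\eta(r)/r$. Return the two resulting points.

Since $t>1$, we have $\eta(r')\le\sigma r'$ for $r'\le r$, so the grids remain fine enough after branching. Branching at scale $r$ implies (10) and $\mathsf L\le C\eta(r)$. Its contribution to (9) therefore obeys both bounds in (11). We obtain a third bound by integrating over $\xi_2$ as well, using that its density is bounded.

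Suppose first that a maximizer lies in neither $Q^-$ nor $Q^+$. Then it and $x_\pm$ lie in three lattice intervals of length $l/128$ to which Lemma B.2(b) applies. There are $O(|I|/r)$ such triples. The integrated loss is at most $C|I|\eta(r)^3/r^4$.

Suppose next that a maximizer lies in $Q^+$; the case of $Q^-$ is the same. If it is discarded at scale $r'$, then $\mathsf L\le C\sigma r'$. For a large constant $C_3$, (8) gives $\Delta_{C_3\sigma}m_{Q^+}\ge\sigma r'$, and also $|m_{Q^+}-m_{Q^-}|\le C_3\sigma l$. There are $O(|I|/r)$ possible pairs $Q^\pm$. By Lemma B.2(c), the integrated loss is again at most $C|I|\eta(r)^3/r^4$.

Hence the right side of (9) is at most
$$
a^{O(\delta)}\max_r\min\{a\eta,\ \eta^2/r^2,\ \eta^3/r^4\},\qquad \eta=(\mu/a)r^t, \tag{12}
$$
with $r$ as in (10). For $t\le4/3$, the crossing $\eta=r^2$ of the last two terms bounds the maximum by $(\mu/a)^{2/(2-t)}$. For $t>4/3$, the last term increases in $r$, and we evaluate it at the upper limit in (10). Both cases give the required bound.

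*Step 4: the analytic functional.* A *history* $\mathsf h$ is the sequence of intervals and points chosen by the rule. There are at most $e^{C\log^2a}$ histories. Let $\pi_{\mathsf h}(g)$ be the probability of $\mathsf h$, and let $O$ be its output. Let $q(x)=q_0+q_1x$ interpolate $\beta$ on $O$, with $q_1=0$ when $t\le1$. Put $k=\beta-q$. The coefficients of $q$ are linear in $\beta$ and bounded by $C\|\beta\|_{C^\iota}$.

For $t\le1$, we have $[k]_{t,I}\le C\mu a$. For $t>1$, the derivative $k'$ vanishes somewhere between the two points of $O$. So $|k'|\le C\mu ar^{t-1}$ on each interval of length $r$ visited up to and including the branching, and $|k'|\le CM\sigma$ afterward. In either case Lemma B.1 bounds the cost of $\pi_{\mathsf h}$ in direction $k$ by $a^{O(\delta)}M^{1/\gamma}$. This is at most $a^{2-2\delta}$ when $C_1$ is large.

Now substitute $\xi=\xi_1+q_1$. Since $k=0$ on $O$ and the rule ignores additive constants,
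$$
\mathrm E\bar\Phi(-\max_Og)=\sum_{\mathsf h}\mathrm E\int\phi(\xi-q_1)\,\bar\Phi\Big(-q_0-\max_{x\in O}\{g_0(x)+\xi x\}\Big)\,\pi_{\mathsf h}(g_0+\xi x+k)\,d\xi .
$$
Replace the last factor by its Taylor polynomial in $k$ of degree $D_1=\lceil a^{2-\delta}\rceil$. By (7) the remainder is at most $e^{-D_1}$, so the sum changes by a negligible fraction of $p$. The resulting functional is entire on $C^\iota$.

Finally, let $b$ be complex with $\|b\|_{C^\iota}\le2ua$. By (7) and the second cost bound in Lemma B.1, the Taylor polynomial is at most $a^{CD_1}=N^{o(1)}$ in modulus. Replacing $q$ by its real part in the other two factors costs at most a factor $e^{Cu^2a^2}$. The expected integral of those two real factors is at most $2\bar\Phi(y-Cua)$. The functional is therefore bounded by $N^{-1+Cu+o(1)}$, with $C$ independent of $u$, $\delta$ and $A$. ∎

## Appendix C: Proofs for Section 3

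**Proof of Lemma 3.1.** Bernstein's inequality on a fine grid shows that, with probability at least $1-C/n$,
$$
h\hat\sigma_n^2(x)=\|K\|_2^2f(x)\{1+O(n^{-c})\}\quad\text{uniformly on }[0,1].
$$
On this event $T_n=\|Z+b_f\|_S\{1+O(n^{-c})\}$, where
$$
Z(s)=\frac{\sqrt{nh}\,(\hat f_n-K_h*f)(hs)}{\|K\|_2\sqrt{f(hs)}}.
$$
The Hölder constants of $Z$ and $b_f$ are at most $n^C$, and so is that of $G$ with probability at least $1-1/n$. We may thus replace $S$ by a grid with polynomially many points, at an error of $1/n$.

Apply (F1) with $B=Ch^{-1/2}$. The corresponding Gaussian process is
$$
\frac1{\|K\|_2\sqrt{f(hs)}}\int\{K(s-v)-h(K_h*f)(hs)\}\sqrt{f(hv)}\,dW(v).
$$
Its difference from $G(s)$ has variance $O(n^{-c})$. With probability at least $1-C/n$, the difference is $O(n^{-c'})$ on the whole grid and $\|G+b_f\|_S\le Ca$. Both claims now follow from (F2). ∎

**Proof of Theorem 3.1.** In this proof $c,c_1,C$ do not depend on $u$. Let $\varrho=2^{(t-\iota)/2}>1$ and $M_0=N^{-1+C_0u}$. By (4), we can choose $\kappa_0$ so that
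$$
\|b_f\|_{C^\iota}\le ua,\qquad \underline f^{-1/2}\sum_i\varrho^i\|B_i[f]\|_{C^\iota}\le ua .
$$
With probability at least $1-C/n$, for every $j$ the function $w_j\sum_iB_i[f]$ is within $n^{-c_1}$ of $b_f$ in $C^\iota[j-3,j+3]$. Condition on a first half-sample with this property.

Levels $i>D$ do not affect the Taylor coefficients of order at most $D$. Cauchy's estimates, on $|z|=\varrho$ and on the ball in (2), give
$$
\Big|\Theta_y(f)-\sum_j\psi_{j,y}(b_f)\Big|\le CNM_0(\varrho^{-D}+n^{-c_1}).
$$

Let $\Theta^{(k)}(x_1,\dots,x_k)$ be the mixed derivative at zero of $\Theta_y(f+\sum_{l\le k}\epsilon_l\delta_{x_l})$ in $\epsilon_1,\dots,\epsilon_k$. Hoeffding's decomposition gives
$$
\operatorname{Var}\hat\Lambda(y)\le\sum_{k=1}^D\frac{\mathrm E\,\Theta^{(k)}(X_1,\dots,X_k)^2}{k!\,(n/4)^k},
$$
where the expectation is over independent draws from $f$.

The function $B_i[\delta_x]$ is supported in $\{s:|s-x/h|\le1/2\}$ and has $C^1$ norm at most $C4^i\sqrt{nN}$. Apply Cauchy's estimates on $|z|=z_0\le1/8$ and $|\epsilon_l|=cua/(kz_0\sqrt{nN})$. This gives
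$$
|\Theta^{(k)}|\le CM_0z_0^{-D}\big\{Ckz_0\sqrt{nN}/(ua)\big\}^k .
$$
Moreover, $\Theta^{(k)}$ vanishes unless all its arguments are within $Ch$ of each other. This event has probability at most $(C/N)^{k-1}$. The $k$th variance term is thus at most
$$
CM_0^2Nz_0^{-2D}\{Ckz_0^2/(ua)^2\}^k .
$$
Since $k\le D\le a^2$, the expression in braces is at most $1/2$ for $z_0=cu$ with $c$ small. The root mean squared error is therefore at most
$$
CN^{C_0u}\big\{\varrho^{-D}+n^{-c_1}+N^{-1/2}(cu)^{-D}\big\}.
$$
As $D=\lceil\sqrt u\log N\rceil$, this is at most $N^{-2u}$ for small $u$ and large $n$. Since $|\mathcal Y|\le CaN^u$, Markov's inequality completes the proof. ∎

## Appendix D: Proofs for Section 4

### D.1. Upper bounds in Theorem 4.1, and Corollary 4.1

Apply Theorem 2.1 with $\mu=C\sqrt\kappa$, as permitted by (4), and then Theorem 3.1.

Independence of $G$ at the integers gives $F_{b_f}(a-2ua)\le N^{-c}$. Gaussian concentration and a union bound give $1-F_{b_f}(a+2ua)\le N^{-c}$. Lemma 3.1 controls the gaps in $\mathcal Y$ and the passage to $F_{n,f}$. Hence $\|\hat F-F_{n,f}\|_\infty\le Ce_n$ with probability at least $1-Cn^{-c}$. As $\delta$ is arbitrary and $\kappa_0$ does not depend on it, the upper bounds follow.

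On the same event, $\hat c(\alpha)$ lies between the deterministic $(1-\alpha\mp Ce_n)$-quantiles of $F_{n,f}$. The atoms of $F_{n,f}$ are $O(n^{-c})$ by Lemma 3.1. This proves the coverage bound. The width bound follows from $\hat c(\alpha)\le2a$ and the bound on $\hat\sigma_n$ in Appendix C. ∎

### D.2. Preliminaries for the lower bounds

From now on $\mu=\sqrt\kappa$, $D=\lceil a^2\rceil$ and $J=[-1/4,5/4]$. Let $y_0>0$ solve $N\phi(y_0)=1$, so that $a-C/a\le y_0\le a$. By (F3), on any interval of length at most 3,
$$
\mathrm P(\max G>z)\le C\phi(z),\qquad z\ge1. \tag{13}
$$

For $w$ supported in $S^+$ with $\int w=0$, put
$$
f_w=f_0-\|K\|_2\sqrt{p_0/(nh)}\;w(\cdot/h).
$$
If $\|w\|_{\mathcal H^t}\le c_0\mu a$ for a small constant $c_0$, then $f_w\in\mathcal F$ and
$$
\|b_{f_w}-(w-K*w)\|_S\le Cn^{-c}. \tag{14}
$$

We use functions of the form
$$
w=w_*+\sum_{i=1}^{\lfloor N\rfloor-2}\sum_j\vartheta_j^{(i)}\chi_j(\cdot-i).
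$$
Here $w_*$ has integral zero and is 1-periodic on $[-4,N+4]$. Each $\chi_j$ has integral zero and is supported in $(1/4,3/4)$. Let $p(\vartheta)$ denote $p(J)$ for the shift $w_*+\sum_j\vartheta_j\chi_j$ and the level $y=y_0+\|w_*\|_S$.

**Lemma D.1.** *Let the probability measures $\nu_0,\nu_1$ have equal moments up to total degree $D$, and let $N\int p\,d\nu_l\le C$ for $l=0,1$. Suppose that, for parameters in their supports, $\|w\|_{\mathcal H^t}\le c_0\mu a$, $\|w\|_\infty=o(a)$ and $\|K*w\|_S\le z$. Then*
$$
\mathcal R_n\ge cN\Big|\int p\,d(\nu_1-\nu_0)\Big|-Caz-Cn^{-c}.
$$

*Proof.* Under prior $l$, draw the $\vartheta^{(i)}$ independently from $\nu_l$. Apply Lemma A.1(i) to the chain $J+i$, adjusted at the two ends of $S$. It gives
$$
F_w(y)=\exp\Big\{-\Lambda_*-\sum_ip(\vartheta^{(i)})\Big\}+O(N^{-c}).
$$
Here $\Lambda_*$ does not depend on the parameters and is bounded by (13). Since $p\le N^{-1+o(1)}$, the two prior means of $F_w(y)$ differ by at least $cN|\int p\,d(\nu_1-\nu_0)|-CN^{-c}$. By (14) and Lemma 3.1, the same holds for $F_{n,f_w}(y)$, up to an error $Caz+Cn^{-c}$.

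This difference is at most $2\mathcal R_n$ plus the total variation distance between the two marginal laws of the data. To bound that distance, condition on which observations fall in each cell $h(i+1/4,i+3/4)$. The law of this allocation does not depend on the parameters, and the cells are conditionally independent.

In a cell with $m$ observations, the likelihood ratios with respect to $\vartheta=0$ have inner products $(1+\langle\vartheta,\vartheta'\rangle_*)^m$. The form $\langle\cdot,\cdot\rangle_*$ is bilinear, and on the supports it is $o(a^2)/(nh)$. Moment matching cancels its powers up to $D$. Since $\mathrm E\binom mj\le(Cnh)^j/j!$, the expected squared $L_2$ distance between the two mixed likelihood ratios is at most $4\sum_{j>D}o(a^2)^j/j!\le N^{-4}$. Summing over the cells bounds the total variation distance by $1/N$. ∎

**Lemma D.2.** *For $0<\eta\le1/a$ there is an event $\mathcal A_\eta$, of probability at least $ca\eta/N$, on which $\max_JG$ belongs to $(y_0-\eta,y_0]$ and is attained at some $s^*\in[0.4,0.6]$. On this event, for $s^*+v\in J$,*
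$$
|G''(s^*)+\Gamma y_0|\le C,\qquad|G'''(s^*+v)|\le C(1+a|v|),\qquad G(s^*+v)\le G(s^*)-cav^2 .
$$

*Proof.* Fix $s\in[0.45,0.55]$. Require $|G'(s)|\le1$, $\|R_s\|_{C^3}\le C$ and $|G(s)-y_0|\le C'/a$. By (5), $G(s+\cdot)=G(s)\rho+O(1)$ in $C^3$. This gives the three displayed bounds, as well as $|s^*-s|\le C/a$ and $0\le G(s^*)-G(s)\le C/a$.

With the other terms in (5) fixed, $\max_JG$ is a 1-Lipschitz function of $G(s)$. So for large $C'$, the additional requirement $\max_JG\in(y_0-\eta,y_0]$ leaves an event of probability at least $c\eta/N$. These events are disjoint for $s$ in a grid of mesh $C''/a$, if $C''$ is large. Take their union. ∎

### D.3. Proof of Theorem 4.2

(i) Let $M=kD^2$, where $k$ is a large fixed integer. We first construct the priors, following [6, 20]. The divided difference at the nodes $0$, $1$ and $kj^2$ $(1\le j\le D)$ annihilates polynomials of degree at most $D$. Normalize it to have weight 1 at zero. Its weight at 1 is negative, and its weight at $kj^2$ has modulus
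$$
\frac1{kj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac4{kj^2}.
$$
Use its normalized positive and negative parts as the laws of the number of ones in an exchangeable vector in $\{0,1\}^M$. This gives $\nu_0,\nu_1$ with equal moments up to degree $D$, with $\nu_0\{0\}\ge1-7/k$ and $\nu_1\{0\}=0$.

Choose $C_4$ so that $\mathrm P(\|G''\|_J>C_4a)\le N^{-3}$. Set $w_*=0$ and
$$
r=c\min\{1/a,(\mu M^{-t})^{1/(2-t)}\},\qquad H=C_4ar^2 .
$$
Cover $[0.3,0.7]$ by adjacent tiles of length $r$, and divide each tile into $M$ equal pieces. Let $\chi_j$ carry, on the $j$th piece of every tile, a rescaled copy of a fixed smooth bump with integral zero, maximum $H$ and minimum $-H$. For small $c$,
$$
aH\le1,\qquad\|w\|_{\mathcal H^t}\le CH(M/r)^t\le c_0\mu a,\qquad\|K*w\|_S\le CHr .
$$

Let $\vartheta\ne0$ and $\|G''\|_J\le C_4a$. If $G$ is maximized in a tile, adding $\pm\sum_j\vartheta_j\chi_j$ raises the maximum by at least $H/2$. Otherwise it does not lower the maximum. In every case it raises the maximum by at most $H$.

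Applying (F3) to the zeros of $G'$, and accounting for the endpoints of $J$, gives $\mathrm P(y_0-H<\max_JG\le y_0)\le CaH/N$. With Lemma D.2 for $\eta=H/2$, we obtain
$$
c'aH-CN^{-2}\le N\{p(\vartheta)-p(0)\}\le CaH,\qquad\vartheta\ne0,
$$
where $c'$ and $C$ do not depend on $k$. For large $k$, Lemma D.1 yields $\mathcal R_n\ge caH-Cn^{-c}$, which is (i).

(ii) Take a smooth $\omega$ supported in $[-1,1]$ with $\int\omega=0$ and $\|\omega-K*\omega\|_\infty=1$. Let $w=\vartheta\omega(\cdot-N/2)$, with $\vartheta=10a$ or $10a+1$. For large $\kappa$ both densities $f_w$ belong to $\mathcal F$, and the Kullback–Leibler divergence between the two samples is bounded.

The function $T(\vartheta)=\|G+\vartheta(\omega-K*\omega)(\cdot-N/2)\|_S$ is convex. On the event $\|G\|_S\le2a$, whose probability tends to one, we have $T(0)\le2a$ and $T(10a)\ge8a$. Hence $T(10a+1)\ge T(10a)+0.6$ on this event. Since $\operatorname{Var}T(10a)\le1$, the two laws are separated in Kolmogorov distance by a positive constant. Now use (14), Lemma 3.1 and Le Cam's two-point bound. ∎

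### D.4. Lower bound in Theorem 4.1

Theorem 4.2(i) covers $t\le1/2$, so let $1/2<t<2$. Fix a small $\delta$ and put $\bar r=a^{-1}\wedge\mu^{1/(2-t)}$. Choose $r$ with $1/r$ an integer and $a^{-C}\le r\le a^{-2\delta}\bar r$. Set
$$
H=c\mu ar^t,\qquad\eta=a^{-\delta}H/D,\qquad\Upsilon=\frac{a\eta}{(1+ar^2/\eta)(1+r^2/\eta)} .
$$
Then $r^3=o(\eta)$, $\eta+ar^2=o(H\wedge a^{-1})$ and $aH\log a=o(D)$. We shall prove that $\mathcal R_n\ge c\Upsilon$.

*Step 1: the perturbations.* Let $w_*(s)=H\cos(2\pi s/r)$ on $[-4,N+4]$, cut off smoothly so that its integral is zero. Fix a large integer $k$. Let $\omega$ be smooth, supported in $(-1/3,1/3)$, equal to 1 on $[-1/6,1/6]$, and orthogonal to polynomials of degree at most $k$. For $1\le j\le k$, put
$$
\chi_j(s)=\sum_{i\equiv j\ (\mathrm{mod}\ k),\ ir\in[0.3,0.7]}\omega(s/r-i).
$$
Let $U_j$ be the union of the intervals $[ir-r/6,ir+r/6]$ over the same indices $i$. Restrict the parameters to $|\vartheta_j|\le H':=H/(10\|\omega\|_{C^2})$. For small $c$ we have $\|w\|_{\mathcal H^t}\le c_0\mu a$, and smoothness of $K$ gives $\|K*w\|_S\le CHr^k$.

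Suppose that $\|G''\|_J\le C_4a$. Compare any point with the two adjacent crests of the cosine, using $ar^2=o(H)$. This shows that $G+w_*+\sum_j\vartheta_j\chi_j$ is maximized either on some $U_j$ or outside the supports of the $\chi_j$. Comparison with the troughs shows that the maximum of its negative does not depend on $\vartheta$.

Let $Y_j=\max_{U_j}(G+w_*)$, and let $Y_0$ be the supremum of $G+w_*$ over the part of $J$ outside the supports. Then
$$
p(\vartheta)=\text{const}-\mathrm P(Y_0\le y,\ Y_j\le y-\vartheta_j\text{ for }1\le j\le k)+O(N^{-3}). \tag{15}
$$

*Step 2: a large mixed difference.* On $\mathcal A_\eta$ we have $Y_0\le y$, and each $Y_j$ is attained within $Cr$ of $s^*$. There $G$ agrees with its quadratic Taylor polynomial up to $O(r^3)$. Hence
$$
Y_j=y+\Psi_j(s^*,G''(s^*))+O(\eta),\qquad
\Psi_j(s,z)=\max_{s'}\big\{H\cos(2\pi s'/r)-H+z(s'-s)^2/2\big\},
$$
where $s'$ ranges over the periodic extension of $U_j$.

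For $|z+\Gamma y_0|\le C$, the function $\Psi_j$ is $O(ar^2)$ and $kr$-periodic in $s$. Its Lipschitz constants are at most $Car$ in $s$ and $Cr^2$ in $z$. So on $\mathcal A_\eta$ the vector $(Y_1,\dots,Y_k)$ lies in a fixed union of at most $C(1+ar^2/\eta)(1+r^2/\eta)$ cubes of side $\eta$. One of these cubes carries probability at least $c\Upsilon/N$.

Let $\Delta$ be the product of the $k$ coordinate differences with step $\eta$. By (15), there is $\vartheta^*$ with $|\vartheta^*|=o(H\wedge a^{-1})$ and
$$
N|\Delta p(\vartheta^*)|\ge c\Upsilon. \tag{16}
$$

*Step 3: polynomials have small mixed differences.* Let $W(\vartheta)=\exp(a\sum_j|\vartheta_j|)$. By (13), $Np\le CW$ on $[-H',H']^k$. Let $P$ minimize $\epsilon=\|(Np-P)/W\|_\infty$ on this cube among polynomials of total degree at most $D$. Then $|P|\le CW$.

For $|x_0|\le H'/2$, consider
$$
\prod_{1\le j\le2aH'}\operatorname{sinc}\{ea(x-x_0)/j\},\qquad \operatorname{sinc}z=\frac{\sin z}z .
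$$
This function is bounded by 1 on $\mathbb R$ and by $e^{1-a|x-x_0|}$ on $[-H',H']$. It has exponential type at most $Ca\log a$. As $aH\log a=o(D)$, its Taylor polynomial $Q$ of degree $D$ at $x_0$ satisfies $|Q(x)|\le Ce^{-a|x-x_0|}$ on $[-H',H']$. Also $Q(x_0)=1$ and $Q'(x_0)=0$.

Multiply by $Q$ and apply Bernstein's inequality for algebraic polynomials at the interior point $x_0$. Doing this in each coordinate in turn gives
$$
|\partial_1\cdots\partial_kP|\le C(D/H)^kW\quad\text{on }[-H'/2,H'/2]^k .
$$
Therefore $|\Delta P(\vartheta^*)|\le Ca^{-\delta k}$, which is $o(\Upsilon)$ for large $k$. Since $W$ is bounded near $\vartheta^*$, (16) implies $\epsilon\ge c\Upsilon$.

*Step 4: duality.* On $J$, the process $G$ is the sum of a nondegenerate Gaussian constant and an independent process, so $p$ is continuous. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on the cube that annihilates polynomials of degree at most $D$ and satisfies
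$$
\int W\,d|\nu|=1,\qquad N\int p\,d\nu=\epsilon .
$$
Its positive and negative parts have equal mass, at most $1/2$. Adding the same atom at zero to both gives probability measures $\nu_1,\nu_0$ with $N\int p\,d\nu_l\le C$. For large $k$ we have $aHr^k=o(\Upsilon)$. Lemma D.1 now gives $\mathcal R_n\ge c\Upsilon$.

Finally, $\Upsilon\asymp\min\{a\eta,\eta^2/r^2,\eta^3/r^4\}$, which matches (12). Choose $r$ of the order of $a^{-2\delta}$ times

- $(\mu/a^2)^{1/(2-t)}$, if $1/2<t\le1$;
- $(\mu/a)^{1/(2-t)}$, if $1<t\le4/3$;
- $\bar r$, if $4/3<t<2$.

In each case $\Upsilon\ge a^{-O(\delta)}\varepsilon_t(\mu^2,a^2)$. Since $\delta$ is arbitrary, the proof is complete. ∎

## References

[1] Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli* **27** 1348–1370.

[2] Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* **90** 2567–2602.

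[3] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

[4] Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

[5] Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. *Electron. J. Stat.* **6** 1490–1516.

[6] Bun, M. and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. and Comput.* **243** 2–25.

[7] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

[8] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113** 767–779.

[9] Cheng, G. and Chen, Y.-C. (2019). Nonparametric inference via bootstrapping the debiased estimator. *Electron. J. Stat.* **13** 2194–2256.

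[10] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

[11] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

[12] Dürr, C. and Høyer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[13] Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

[14] Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41** 1892–1921.

[15] Knafl, G., Sacks, J. and Ylvisaker, D. (1985). Confidence bands for regression functions. *J. Amer. Statist. Assoc.* **80** 683–691.

[16] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

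[17] Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

[18] Novak, E. (2001). Quantum complexity of integration. *J. Complexity* **17** 2–16.

[19] Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[20] Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
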